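# Timing Channel: Maximal Code Size up to an Explicit Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coding without feedback over the discrete-time single-server queue with geometric service, for a fixed service rate $\mu$ and a fixed error probability. We determine the logarithm of the maximal code size asymptotically to within $\gamma+\Delta(\mu)$ nats, where $\gamma$ is Euler's constant and $\Delta$ is an explicit lattice correction. This gap is less than one bit for $\mu\le0.6$. The result holds for maximal and for average error, uniformly as the block length $n$ and a hard packet budget (possibly infinite) tend to infinity. Without a budget, the third-order term is $+\frac12\log n$. For the continuous-time exponential server without feedback, the gap is $\gamma$.

## I. Introduction

In a timing channel the message is carried by the times at which identical packets enter a queue. Anantharam and Verdú [1] found the capacity for an exponential server, and Bedekar and Azizoğlu [2] found it in discrete time. For service rate $\mu$ and arrival rate $\lambda<\mu$, the discrete-time capacity is $C(\lambda)=H(\lambda)-\lambda H(\mu)/\mu$. Riedl, Coleman and Singer [3] gave the lower bound
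$$\log N\ \ge\ nC(\lambda)-\sigma\sqrt n\,Q^{-1}(\epsilon)-\tfrac12\log n+O(1)\tag{1}$$
on the size $N$ of the best code of length $n$ and maximal error $\epsilon$. Here $Q$ is the Gaussian tail function and $\sigma^2$ is the asymptotic variance of the information density under Bernoulli arrivals.

The closest later work is by Feng, Gong and Zhang [4]. For the exponential server with a hard packet budget they prove a Gaussian limit, with or without feedback. This determines $\log N$ up to $o(\sqrt\kappa)$, where $\kappa$ is the typical number of packets sent.

For codes without feedback and fixed $\mu$ and $\epsilon$, we prove upper and lower bounds on $\log N$ whose difference is asymptotically an explicit constant. They cover both servers and every growing budget. For the discrete-time channel they give the following.

- Without a budget, which is the setting of (1), the logarithmic term is exactly $+\frac12\log n$.
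- With a budget of $\lambda n$ packets, for fixed $\lambda$ below the capacity-achieving rate, the logarithmic term vanishes and the dispersion is strictly smaller than $\sigma^2$.

The constant term is confined to a short interval, but we do not determine it exactly.

The difficulty in the converse is that the number of departures depends on the service times, even without feedback. The information density is therefore a randomly stopped sum. We show that the stopping rule is monotone, and that a monotone rule cannot raise the probability of ending below a quantile. This gives a converse at every block length.

Several ingredients are borrowed. The first step of the converse is a form of the meta-converse [5]. Our input distribution is the discrete-time version of [4, Lemma 3.1], which rests on the time-reversal proof of Burke's theorem [6]. For memoryless channels, Moulin [7] obtained bounds within a few nats from Edgeworth expansions and an $n^{-1/2}$ perturbation of the input, and we use both devices. Ties are broken by dithering, as in [8]. Euler's constant also arises in the analysis of random codes for the Gaussian channel [9].

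## II. Definitions and Conventions

- Logarithms are natural, $\bar x=1-x$, and $H$ is the binary entropy function.
- The numbers $\mu,\epsilon\in(0,1)$ are fixed. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z=\Phi^{-1}(1-\epsilon)=Q^{-1}(\epsilon)$. Euler's constant is $\gamma=0.5772\ldots$
- We put
$$\ell=-\log\bar\mu,\quad \alpha=\frac\ell\mu,\quad h=\frac{H(\mu)}\mu=\alpha-\log\frac\mu{\bar\mu},\quad v=\alpha^2\bar\mu,$$
$$\Delta=\alpha-1-\log\alpha,\qquad c_\epsilon=\frac{z^2}2-\frac{\alpha(2-\mu)}6(z^2-1).$$
- The maximizer of $C(\lambda)$ is $\lambda_*=1/(1+e^h)<\mu$.
- For block length $n$ and packet budget $k\le\infty$, let $\kappa=\min\{k,\lambda_*n\}$.
- Asymptotic notation refers to $\kappa\to\infty$ and is uniform in $n$ and $k$. A quantity is *negligible* if it is $O(\kappa^{-A})$ for every $A$. The letter $c$ denotes positive constants that may change from line to line.
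- The service times $S_1,S_2,\ldots$ are independent with $P(S_j=s)=\mu\bar\mu^{s-1}$ for $s\ge1$. We write $S_{[i,j]}=S_i+\dots+S_j$ and $\Sigma_j=S_{[1,j]}$.
- $U$ is uniform on $[0,1)$ and independent of the service times.

## III. Channel Description and Preliminaries

An input $\mathbf x=(g,x_1,\dots,x_n)\in\mathbb Z_+\times\{0,1\}^n$ consists of $g$ initial packets and one arrival indicator per slot. It uses $R=g+J$ packets, where $J=\sum_i x_i$. During slot $i$ the queue holds
$$Q_i=g+\sum_{l\le i}x_l-\sum_{l<i}Y_l$$
packets. If $Q_i>0$, the slot is *busy* and $Y_i=1$ with probability $\mu$. Otherwise $Y_i=0$. The receiver sees $\mathbf Y=(Y_1,\dots,Y_n)$. This is the channel of [3], with initial queue length $g+x_1$.

Call $\mathbf x$ and $\mathbf y$ *compatible* if the transition probability $W(\mathbf y|\mathbf x)$ is positive. A compatible pair with $K$ departures and $B$ busy slots has
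$$W(\mathbf y|\mathbf x)=(\mu/\bar\mu)^Ke^{-\ell B}.\tag2$$
Let $a_1\le\dots\le a_R$ be the arrival slots, with $a_j=1$ for the initial packets, and put $a_{R+1}=n+1$. If the server keeps working after slot $n$, packet $j$ leaves in slot $D_j$, where
$$D_j=\max_{l\le j}\big(a_l-1+S_{[l,j]}\big),\quad B=\Sigma_R-(D_R-n)^+,\quad K=\max\{j\le R:\Sigma_j\le B\}.\tag3$$

**Definition 1.** A code with budget $k$ is a list of inputs, each using at most $k$ packets, together with disjoint decoding sets. Let $N(n,k,\epsilon)$ be the largest size of a code in which every message is decoded correctly with probability greater than $1-\epsilon$. Let $N_{\rm av}(n,k,\epsilon)$ be the largest size when the average success probability is at least $1-\epsilon$.

Clearly $N\le N_{\rm av}$. The quantity bounded in (1) is $N(n,\infty,\epsilon)$.

We need three preliminary facts. Put $\mathsf I=\{j\in\mathbb Z:|j-\kappa|\le2\kappa^{3/5}\}$ and
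$$\beta_j=\frac j\mu+\frac{z\sqrt{j\bar\mu}}\mu+\frac{2-\mu}{6\mu}(z^2-1)-\frac12,\qquad f=\frac{\mu\,\phi(z)}{\sqrt{\kappa\bar\mu}}.$$

**Lemma 1.** *Uniformly in $j\in\mathsf I$ and $s\in\mathbb R$,*
$$P(\Sigma_j\le\beta_j+s+U)=1-\epsilon+sf+o(f)+O(s^2\kappa^{-9/10}).\tag4$$
*Moreover, $P(\Sigma_j=b)=(1+o(1))f$ uniformly over $j\in\mathsf I$ and integers $b$ with $|b-\beta_j|\le2\kappa^{1/4}$.*

*Proof.* A service time has mean $1/\mu$, variance $\bar\mu/\mu^2$ and skewness $(2-\mu)/\sqrt{\bar\mu}$. The lattice Edgeworth expansion [10, XVI.4] states that, uniformly in real $b$,
$$P(\Sigma_j\le b+U)=\Phi(u)-\frac{2-\mu}{6\sqrt{j\bar\mu}}(u^2-1)\phi(u)+o(j^{-1/2}),\qquad u=\frac{\mu(b+\frac12)-j}{\sqrt{j\bar\mu}}.$$
At $b=\beta_j$ the explicit part equals $1-\epsilon+O(1/\kappa)$ and has derivative $f+O(\kappa^{-9/10})$. Its second derivative in $b$ is $O(1/\kappa)$ everywhere. This proves (4).

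The second claim follows from the local limit theorem [10, XV.5], which gives $P(\Sigma_j=b)=\mu\phi(u)/\sqrt{j\bar\mu}+o(j^{-1/2})$ uniformly in integers $b$. ∎

**Lemma 2.** *Let $\chi_j>0$ satisfy $|\log(\chi_{j+1}/\chi_j)|=O\big((j+1)^{-1/2}+\kappa^{-1/2}\big)$. Then the terms with $|j-\kappa|>\frac12\kappa^{3/5}$ form a negligible fraction of $\sum_{j\le k}\binom nje^{-jh}\chi_j$.*

*Proof.* Without $\chi$, term $j+1$ divided by term $j$ equals $\frac{\lambda_*}{\bar\lambda_*}\frac{n-j}{j+1}$. This ratio is at least $\kappa/(j+1)$ for $j\le\kappa$. It is at most $\kappa/(j+1)$ for $\kappa\le j<k$, because then $\kappa=\lambda_*n$.

Hence, once $|j-\kappa|\ge\frac14\kappa^{3/5}$, each step away from $\kappa$ multiplies the term by at most $\exp(-c\kappa^{-2/5})$, also when $\chi$ is included. The fraction in question is $O\big(\kappa^{2/5}\exp(-c\kappa^{1/5})\big)$. ∎

For $0<\rho<1$ define an input distribution on $\{R\le k\}$ by
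$$P(\mathbf x)=\frac1Z\Big(\frac{\rho\mu}{\bar\mu}\Big)^{J}\rho^gw_{g+J},\qquad Z=\sum_{j\le k}\binom nj\Big(\frac{\rho\mu}{\bar\mu}\Big)^j,\tag5$$
where $w_r=\bar\rho$ for $r<k$ and $w_k=1$. Given $J$, the initial batch is thus geometric, capped at $k-J$.

**Lemma 3** (time reversal, after [4])**.** *Let $G$ and $G'$ be the numbers of packets present before slot $1$ and after slot $n$. Under (5), the pair*
$$\big((G',Y_n,\dots,Y_1),\ (X_n,\dots,X_1)\big)$$
*has the same law as $(\mathbf X,\mathbf Y)$. It has the same number $B$ of busy slots and leaves $G$ packets behind. For compatible $\mathbf x$ and $\mathbf y$,*
$$P(\mathbf x)=Z^{-1}\rho^Ke^{\ell B}\,P(\mathbf x|\mathbf y).\tag6$$

*Proof.* We have $G+J=G'+K=R$. The reversed pair has queue lengths $Q_n,\dots,Q_1$, and it is compatible because $x_i\le Q_i$. So reversal is an involution on compatible pairs that preserves $R$ and $B$ and exchanges $J$ with $K$. It therefore preserves the joint probability
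$$Z^{-1}w_R\,\rho^R(\mu/\bar\mu)^{J+K}e^{-\ell B}.$$
In particular $P(\mathbf y)=Z^{-1}(\rho\mu/\bar\mu)^K$, and Bayes' rule gives (6). ∎

Thus the posterior given $\mathbf y$ can be sampled by drawing a capped geometric batch $G'$ and running the queue backwards in time, with fresh service times.

## IV. Finite-Length Scaling of the Code Size

Fix $p\in(0,1)$ and define the real quantiles $b_j$ by
$$P(\Sigma_j\le b_j+U)=p,\qquad j\ge1.$$
The next lemma is the key to the converse.

**Lemma 4** (monotone stopping)**.** *Let $\tau\ge1$ be a bounded integer-valued random variable. Suppose that for every $j$ the indicator of $\{\tau>j\}$ is a coordinatewise non-increasing function of $S_1,\dots,S_j$. Then $P(\Sigma_\tau\le b_\tau+U)\le p$.*

*Proof.* The function $\psi_j(s)=P(\tau>j\mid\Sigma_j=s)$ is non-increasing in $s$. This is a case of Efron's theorem [11], and it can be seen directly. Given $\Sigma_j=s$, the vector $(S_1,\dots,S_j)$ is uniform on the compositions of $s$ into $j$ positive parts. A Pólya urn started with one ball of each of $j$ colours realizes these laws, for $s=j,j+1,\dots$, as a coordinatewise increasing sequence.

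Let $I_j$ be the indicator of $\{\Sigma_j-U\le b_j\}$, so that
$$I_\tau=I_1+\sum_{j\ge1}\mathbf 1\{\tau>j\}(I_{j+1}-I_j).$$
The difference $I_{j+1}-I_j$ is a function of $(\Sigma_j,S_{j+1},U)$. Hence the $j$-th summand has mean $E[\psi_j(\Sigma_j)(I_{j+1}-I_j)]$.

If $I_j=1$, then $I_{j+1}-I_j\le0$ and $\Sigma_j\le\lceil b_j\rceil$. If $I_j=0$, then $I_{j+1}-I_j\ge0$ and $\Sigma_j\ge\lceil b_j\rceil$. In both cases
$$\psi_j(\Sigma_j)(I_{j+1}-I_j)\le\psi_j(\lceil b_j\rceil)(I_{j+1}-I_j).$$
The right side has mean zero, since $EI_{j+1}=EI_j=p$. Therefore $EI_\tau\le p$. ∎

**Theorem 1.** *For all $n$, $k$ and $p\in(0,1)$, a code of size $M$ with budget $k$ and no feedback has average success probability at most*
$$p+\frac1M\sum_{j\le k}\binom nj t_j,\qquad t_j=(\mu/\bar\mu)^j\,E\big[\bar\mu^{\lfloor b_{j+1}+U\rfloor}\big].\tag7$$

*Proof.* Fix a codeword $\mathbf x$ and let $\tau=K+1$. Then $\{\tau>j\}=\{j\le R,\ D_j\le n\}$, so Lemma 4 applies by (3).

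For a compatible $\mathbf y$, the event $\{\mathbf Y=\mathbf y\}$ fixes $S_1,\dots,S_K$ and otherwise says only that $S_{K+1}>B-\Sigma_K$. By memorylessness, $\Sigma_{K+1}-B$ is conditionally distributed as $S_1$. By (2), every integer $b$ therefore satisfies
$$W(\mathbf y|\mathbf x)-(\mu/\bar\mu)^K\bar\mu^b\le W(\mathbf y|\mathbf x)\big(1-\bar\mu^{b-B}\big)^+=P(\mathbf Y=\mathbf y,\ \Sigma_\tau\le b).$$
Take $b=\lfloor b_{K+1}+U\rfloor$, average over $U$, and sum over the compatible outputs in the decoding set of $\mathbf x$. By Lemma 4, the success probability of $\mathbf x$ is at most $p$ plus the sum of $t_K$ over these outputs. The decoding sets are disjoint and compatible outputs have $K\le k$, so averaging over the messages gives (7). ∎

The main theorem evaluates this bound and shows that it is tight up to a small factor. Define
$$N^\circ=\sqrt{2\pi\kappa}\;e^{c_\epsilon}\sum_{j\le k}\binom nj e^{-jh-z\sqrt{vj}}.\tag8$$

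**Theorem 2.** *Fix $\mu,\epsilon\in(0,1)$. For codes without feedback, uniformly in $n$ and $k$ as $\kappa\to\infty$,*
$$\log N^\circ-\gamma-\Delta-o(1)\ \le\ \log N(n,k,\epsilon)\ \le\ \log N_{\rm av}(n,k,\epsilon)\ \le\ \log N^\circ+o(1).$$

The upper bound is derived from Theorem 1 in Section V. The lower bound is proved in Section VI. There we estimate the success probability of a random code to precision $o(\kappa^{-1/2})$ and show that the estimate holds for almost all of its codewords.

The gap $\gamma+\Delta$ increases with $\mu$. It is about $0.68$ nats at $\mu=0.6$ and $0.89$ nats at $\mu=0.8$.

From now on we set
$$\eta=\tfrac z2\sqrt{v/\kappa},\qquad\rho=e^{-\alpha-\eta},\qquad\text{so that}\quad Z=\sum_{j\le k}\binom nje^{-j(h+\eta)}.$$
For large $\kappa$ we have $\rho<1$. On $\mathsf I$ we have $z\sqrt{vj}=\eta(j+\kappa)+o(1)$. Applying Lemma 2 to $Z$ and to the sum in (8) gives
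$$N^\circ=(1+o(1))\sqrt{2\pi\kappa}\;e^{c_\epsilon-\eta\kappa}Z.\tag9$$

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold for both $N$ and $N_{\rm av}$, with a remainder $\vartheta$ that satisfies $-o(1)\le\vartheta\le\gamma+\Delta+o(1)$.*

*(a) If $k=\infty$, then as $n\to\infty$,*
$$\log N=nC(\lambda_*)-z\sqrt{n\lambda_*v}+\frac12\log n+\frac12\log(2\pi\lambda_*)+c_\epsilon+\frac{v\bar\lambda_*z^2}8-\vartheta.$$

*(b) If $k\to\infty$ and $\lambda=k/n$ stays below a constant smaller than $\lambda_*$, then*
$$\log N=nC(\lambda)-z\sqrt{n\lambda v}+c_\epsilon+\log\frac{\lambda_*\sqrt{\bar\lambda}}{\lambda_*-\lambda}-\vartheta.$$

*Proof.* In case (a),
$$\log Z=n\log(1+e^{-h-\eta})=nC(\lambda_*)-\eta\kappa+\tfrac12\kappa\bar\lambda_*\eta^2+o(1).$$
In case (b), the terms of $Z$ decay geometrically from $j=k$ downwards, with initial ratio $e^h\lambda/\bar\lambda+o(1)$. Stirling's formula then gives
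$$Z=(1+o(1))\,\frac{e^{nC(\lambda)-\eta k}}{\sqrt{2\pi k\bar\lambda}}\cdot\frac{\lambda_*\bar\lambda}{\lambda_*-\lambda}.$$
Substitute these in (9) and use $2\eta\kappa=z\sqrt{v\kappa}$. ∎

To compare with (1), note that under the stationary Bernoulli input of [3] the information density is
$$nC(\lambda)+C'(\lambda)(K-\lambda n)-\ell(B-K/\mu).$$
Up to terms with bounded second moments, $K$ is the number of arrivals and $B$ is their total service time. After this replacement the two random terms are uncorrelated, so
$$\sigma^2=\lambda v+\lambda\bar\lambda\,C'(\lambda)^2.$$
At $\lambda=\lambda_*$, which is the best choice in (1), part (a) therefore gains a factor of order $n$ in code size, and only a bounded further factor is possible. For $\lambda<\lambda_*$, the dispersion $\lambda v$ in part (b) is smaller than $\sigma^2$. In the example $\lambda=0.2$, $\mu=0.8$ of [3], the two values are about $0.16$ and $0.25$.

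The lattice correction disappears in continuous time. Consider an exponential server of rate one, into which at most $k$ packets are sent at arbitrary times in $[0,T]$. Departures are observed up to time $T$. This is the model of [4], and a general rate $\mu$ replaces $T$ by $\mu T$. Define $N$ and $N_{\rm av}$ as before.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Let $\kappa=\min\{k,T/e\}$ and*
$$N^\circ=\sqrt{2\pi\kappa}\;e^{(z^2+2)/6}\sum_{j\le k}\frac{(T/e)^j}{j!}e^{-z\sqrt j}.$$
*For the exponential server without feedback, uniformly in $T$ and $k$ as $\kappa\to\infty$,*
$$\log N^\circ-\gamma-o(1)\le\log N\le\log N_{\rm av}\le\log N^\circ+o(1).$$
*For $k=\infty$, $\ \log N^\circ=\kappa-z\sqrt\kappa+\frac12\log(2\pi\kappa)+\frac{7z^2}{24}+\frac13+o(1)$.*

The proof is in Section VII.

## V. Proof of Theorem 2: Upper Bound

The definitions of $f$ and $\beta_j$ give
$$\frac\mu fe^{-\ell\beta_j}=\sqrt{2\pi\kappa}\;e^{c_\epsilon-\alpha j-z\sqrt{vj}},\qquad N^\circ=\frac\mu f\sum_{j\le k}\binom nj\Big(\frac\mu{\bar\mu}\Big)^je^{-\ell\beta_j}.\tag{10}$$
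Choose $p=1-\epsilon-f/\ell$. Theorem 1 yields
$$N_{\rm av}\le\frac\ell f\sum_{j\le k}\binom njt_j.$$
If $b$ has fractional part $u$, then
$$E\big[\bar\mu^{\lfloor b+U\rfloor}\big]=e^{-\ell b}e^{\ell u}(1-\mu u)\le e^{-\ell b}\,\frac{e^{\alpha-1}}\alpha,$$
because $e^{\ell u}(1-\mu u)$ is largest at $u=1/\mu-1/\ell$.

For $|j-\kappa|\le\frac12\kappa^{3/5}$, equation (4) gives
$$b_{j+1}=\beta_{j+1}-\frac1\ell+o(1)=\beta_j+\frac1\mu-\frac1\ell+o(1).$$
For these $j$ it follows that
$$t_j\le(1+o(1))\,\alpha^{-1}(\mu/\bar\mu)^je^{-\ell\beta_j}.$$

For all $j\ge0$ we have $b_{j+1}\ge\beta_j-O(1+\sqrt{j/\kappa})$. For large $j$ this follows from the Berry–Esseen theorem and $p=1-\epsilon-O(\kappa^{-1/2})$. For bounded $j$ it follows from $b_{j+1}\ge0$. Now apply Lemma 2 with $\chi_j=\exp(-z\sqrt{vj}+c\sqrt{j/\kappa})$. Since $\sqrt{j/\kappa}$ is bounded on $\mathsf I$, the remaining terms contribute $o(N^\circ)$.

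As $\ell/\alpha=\mu$, comparison with (10) gives $N_{\rm av}\le(1+o(1))N^\circ$. ∎

## VI. Proof of Theorem 2: Lower Bound

Inputs are drawn from (5). Equations (9) and (10) imply
$$N^\circ\rho^j/Z=(1+o(1))\,\frac\mu f\,e^{-\ell\beta_j},\qquad j\in\mathsf I.\tag{11}$$

### A. Regular inputs and typical outputs

Fix $\lambda_*<\nu_1<\nu_2<\nu<\mu$ and let $m=\lceil\log^2\kappa\rceil$. An input is *regular* if $|R-\kappa|\le\kappa^{3/5}$ and
$$a_{j+r}-a_j\ge r/\nu\qquad\text{whenever } r\ge m,\ j\ge1,\ j+r\le R+1.$$
A regular input has $g\le m$. A run of the queue is *calm* if any $r\ge m$ consecutive service times among the first $R$ have sum at most $r/\nu$.

Let $B^\circ$ and $K^\circ$ be the numbers of busy slots and departures when only the last $m$ packets are sent, with their own service times. For a fixed input they are independent of $\Sigma_{R-m}$. Each busy slot produces a departure with probability $\mu$, and $B^\circ$ is at most a sum of $m$ service times. Hence
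$$E[K^\circ-\mu B^\circ]=0,\qquad K^\circ\le m,\qquad E[(B^\circ)^2]=O(m^2).\tag{12}$$

**Lemma 5.** *The input is regular except with negligible probability. For a regular input, the run is calm except with negligible probability. In a calm run on a regular input, the maximum defining $D_j$ in (3) is attained at some $l>j-m$, and*
$$B=\Sigma_{R-m}+B^\circ,\qquad K=R-m+K^\circ,\qquad B^\circ\le m/\nu.\tag{13}$$

*Proof.* By Lemma 2 and the geometric tail of $G$, we may assume that $|J-\kappa|\le\frac12\kappa^{3/5}$ and $G\le(1-\nu_2/\nu)m$. In particular $J\le\nu_1n$.

Given $J$, the positions of the ones among $X_1,\dots,X_n$ form a uniform subset. The gaps between $0$, these positions and $n+1$ are therefore exchangeable. So the probability that $r\le J$ given consecutive gaps have sum less than $r/\nu_2$ is at most the probability that the first $\lfloor r/\nu_2\rfloor$ slots contain at least $r$ ones. That count has mean at most $r\nu_1/\nu_2$. Hoeffding's inequality for sampling without replacement [12] bounds the probability by $e^{-cr}$.

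For $r\ge m$, the interval from $a_j$ to $a_{j+r}$ contains at least $r-G\ge r\nu_2/\nu$ whole gaps. A union bound over $O(\kappa^2)$ pairs proves the first claim. The second follows in the same way from the Chernoff bound, since $ES_1<1/\nu$.

In a calm run on a regular input, $l\le j-m$ implies $a_l+S_{[l,j-1]}\le a_j$. So term $l$ in the maximum (3) is at most term $j$. Taking $j=R+1$ shows that the terms of $D_R$ with $l\le R-m$ are at most $n$. Deleting the first $R-m$ packets therefore does not change $(D_R-n)^+$, and (13) follows from (3). ∎

Call $\mathbf y$ *typical* if, given $\mathbf Y=\mathbf y$, the reversed input of Lemma 3 is regular with probability at least $1-1/\kappa$. By Lemmas 3 and 5 and Markov's inequality, $\mathbf Y$ is typical except with negligible probability. A typical output has $K\in\mathsf I$.

Write $\pi(b|\mathbf y)=P(B=b\mid\mathbf Y=\mathbf y)$. For typical $\mathbf y$ we claim that
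$$\pi(b|\mathbf y)\le(1+o(1))f\qquad\text{for }|b-\beta_K|\le\kappa^{1/4}.\tag{14}$$
To see this, condition on a regular reversed input, which has $|R-K|\le m$, and apply (13) to the reversed run. For each value $B^\circ\le m/\nu$, Lemma 1 gives $P(\Sigma_{R-m}=b-B^\circ)=(1+o(1))f$. The excluded events have probability $O(1/\kappa)=o(f)$.

### B. A separation lemma

The next lemma says that an input confusable with $\mathbf X$ at one output is almost never compatible with a second, independent output.

**Lemma 6.** *Let $\mathbf Y$ and $\mathbf Y'$ be conditionally independent outputs for the input $\mathbf X$. Draw $\hat{\mathbf X}$ from the posterior given $\mathbf Y$, using fresh randomness. Then the probability that $\hat{\mathbf X}$ is compatible with $\mathbf Y'$ is negligible.*

*Proof.* Generate $\mathbf Y$, $\mathbf Y'$ and $\hat{\mathbf X}$ from three independent sequences of service times $S$, $S'$ and $\hat S$, using the reversed queue for $\hat{\mathbf X}$. That queue serves packets in decreasing order of index. Packet $j\le K$ enters it in slot $D_j$, has service time $\hat S_j$, and leaves in slot $\hat a_j$, which is the $j$-th arrival slot of $\hat{\mathbf X}$. Packets that never leave have $\hat a_j=1$.

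Outside a negligible event, all three runs are calm and have regular inputs. Let $\kappa/4\le j\le\kappa/2$. Lemma 5 provides indices $j-m<l\le j\le l'<j+m$ with $l'\le K$ and
$$D'_j=a_l-1+S'_{[l,j]}\le n,\qquad \hat a_j\ge D_{l'}+1-\hat S_{[j,l']}.$$
Also $D_{l'}\ge a_l-1+S_{[l,l']}$ by (3). Consequently
$$\hat a_j-D'_j\ \ge\ \sum_{i=l}^{j-1}(S_i-S'_i)+(S_j-S'_j-\hat S_j)+\sum_{i=j+1}^{l'}(S_i-\hat S_i).$$
Let $E_j$ be the event that the middle term is positive and that both sums are non-negative for all $l,l'$ within distance $m$ of $j$. On $E_j$, packet $j$ of $\hat{\mathbf X}$ arrives after departure $j$ of $\mathbf Y'$, so the two are incompatible.

A symmetric random walk stays non-negative for $m$ steps with probability at least $1/(2m)$. Indeed, its total is non-negative with probability at least $1/2$, and then some cyclic shift of its steps has only non-negative partial sums. The three terms above use disjoint variables, so $P(E_j)\ge c/m^2$.

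Events $E_j$ with indices spaced $2m+1$ apart are independent. Hence none of them occurs with probability at most $\exp(-c\kappa/m^3)$, which is negligible. ∎

### C. The random code

Fix $\delta>0$ and let
$$M=\lfloor N^\circ e^{-\gamma-\Delta-3\delta}\rfloor.$$
The ratio bound in the proof of Lemma 2 gives $\binom nje^{-jh}\ge\kappa^j/j!$ for $j\le\kappa$. Thus $M\ge e^{c\kappa}$.

Draw $M$ independent codewords from (5). Give each pair of a message $i$ and an output $\mathbf y$ an independent label $U_{i,\mathbf y}$, uniform on $[0,1)$. Among the codewords compatible with $\mathbf y$, the decoder selects the one that minimizes $B+U_{i,\mathbf y}$. By (2), this is maximum-likelihood decoding.

Call $\mathbf x$ *good* if it is regular and its output is atypical with probability at most $1/\kappa$. A random codeword is good with probability $1-o(1)$. Condition on the first codeword being a good $\mathbf x$. Let $\mathsf Y_{\mathbf x}$ be the set of typical outputs that are compatible with $\mathbf x$ and satisfy $e^{\ell(B-\beta_K)}\le\kappa$. The success probability of message 1 is at least
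$$F=\sum_{\mathbf y\in\mathsf Y_{\mathbf x}}W(\mathbf y|\mathbf x)\,\mathbf 1\{\text{message 1 is selected at }\mathbf y\}.$$

**The mean of $F$.** Let $\mathbf y\in\mathsf Y_{\mathbf x}$ and $U=U_{1,\mathbf y}$. By (6), a given competitor beats message 1 with probability
$$q=\frac{\rho^K}Z\Big[\sum_{b<B}\pi(b|\mathbf y)e^{\ell b}+U\pi(B|\mathbf y)e^{\ell B}\Big].$$
By (11), the terms with $b<\beta_K-\kappa^{1/4}$ contribute a negligible amount to $N^\circ q$. For the other terms we use (14) and $\sum_{b<B}e^{\ell b}\le e^{\ell B}\bar\mu/\mu$. This gives
$$N^\circ q\le(1+o(1))\,e^{\ell(B-\beta_K)}(\bar\mu+\mu U)+o(f).\tag{15}$$

Define
$$\Lambda=(\bar\mu+\mu U)\exp\Big\{\ell\big(\Sigma_{R-m}-\beta_{R-m}+B^\circ-K^\circ/\mu\big)-\gamma-\Delta-2\delta\Big\}.$$
In a calm run, (13) shows that the expression multiplying $\ell$ equals $B-\beta_K+o(1)$.

Consider a calm run with a typical output. If the output lies in $\mathsf Y_{\mathbf x}$, then (15) gives $Mq\le\Lambda+o(f)$ for large $\kappa$. If it does not, then $e^{-\Lambda}\le e^{-c\kappa}$. Since $(1-q)^{M-1}\ge e^{-Mq}-1/M$, we obtain
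$$E[F|\mathbf x]\ge E[e^{-\Lambda}]-o(f).$$

Let $\xi$ be an independent standard exponential variable, so that $E\log\xi=-\gamma$. Then
$$E[e^{-\Lambda}]=P(\Lambda\le\xi)=P(\Sigma_{R-m}\le\Theta),$$
where
$$\Theta=\Big\lfloor\theta-\frac{\log(\bar\mu+\mu U)}\ell\Big\rfloor,\qquad \theta=\beta_{R-m}-B^\circ+\frac{K^\circ}\mu+\frac{\log\xi+\gamma+\Delta+2\delta}\ell.$$
If $\theta$ has fractional part $u$, averaging over $U$ gives
$$E[\Theta\mid\theta]=\theta-u+\frac{e^{\ell u}-1}{e^\ell-1}\ \ge\ \theta-\frac\Delta\ell,$$
with the minimum attained at $e^{\ell u}=(e^\ell-1)/\ell$. By (12),
$$E\Theta\ge\beta_{R-m}+2\delta/\ell,\qquad E[(\Theta-\beta_{R-m})^2]=O(m^2).$$

The integer $\Theta$ is independent of $\Sigma_{R-m}$, and the dither in (4) has no effect at integer thresholds. Apply (4) with $s=\Theta-\beta_{R-m}$ and take expectations. Since $m^2\kappa^{-9/10}=o(f)$, we get, uniformly over good $\mathbf x$,
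$$E[F|\mathbf x]\ge1-\epsilon+2\delta f/\ell-o(f).\tag{16}$$

**The variance of $F$.** Take distinct $\mathbf y,\mathbf y'\in\mathsf Y_{\mathbf x}$ and condition on the two labels of message 1. Let $q$, $q'$ and $q''$ be the probabilities that a given competitor beats message 1 at $\mathbf y$, at $\mathbf y'$, and at both. The two labels are independent, so the covariance of the two indicators in $F$ is the average over these labels of
$$(1-q-q'+q'')^{M-1}-\big((1-q)(1-q')\big)^{M-1}\le Mq''.$$

Let $K$ and $B$ refer to the pair $(\mathbf x,\mathbf y)$. A competitor that wins at both outputs has at most $B$ busy slots at $\mathbf y$ and is compatible with $\mathbf y'$. By (6),
$$Mq''\le\frac{M\rho^Ke^{\ell B}}Z\,P\big(\hat{\mathbf X}\text{ is compatible with }\mathbf y'\mid\mathbf Y=\mathbf y\big).$$
The prefactor is $O(\kappa^{3/2})$ by (11) and the definition of $\mathsf Y_{\mathbf x}$.

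The diagonal terms $\mathbf y=\mathbf y'$ contribute a negligible amount, because $W(\mathbf y|\mathbf x)\le\mu^K$ with $K\in\mathsf I$. Sum over $\mathbf y$ and $\mathbf y'$ and average over good $\mathbf x$. Lemma 6 then shows that the average of $\operatorname{Var}(F|\mathbf x)$ is negligible.

**Conclusion.** By (16) and Chebyshev's inequality, message 1 has success probability greater than $1-\epsilon$ with probability $1-o(1)$ over the choice of the code. By symmetry the same holds for every message. So some realization of the codewords and labels has $(1-o(1))M$ such messages. Keeping only these, with their decoding sets, gives
$$\log N(n,k,\epsilon)\ge\log N^\circ-\gamma-\Delta-3\delta-o(1).$$
Since $\delta>0$ is arbitrary, the lower bound follows. ∎

## VII. Proof of Theorem 3

Service times are now standard exponential. On outputs with $j$ departures we use Lebesgue measure, whose total mass is $T^j/j!$. A compatible output has density $e^{-B}$, where $B$ is the busy time in $[0,T]$. Formula (3) holds with $a_l-1$ replaced by $a_l$ and $n$ by $T$, and we put $a_{R+1}=T$. Set
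$$\beta_j=j+z\sqrt j+\frac{z^2-1}3,\quad f=\frac{\phi(z)}{\sqrt\kappa},\quad \eta=\frac z{2\sqrt\kappa},\quad\rho=e^{-1-\eta},\quad Z=\sum_{j\le k}\frac{(\rho T)^j}{j!}.$$
Then $N^\circ=f^{-1}\sum_{j\le k}(T^j/j!)e^{-\beta_j}$.

**Preliminaries.** Lemma 1 holds without $U$ and with the density of $\Sigma_j$ in place of its point probabilities. This follows from the non-lattice Edgeworth expansion and the local limit theorem for densities [10]. The proof of Lemma 2 applies to the weights $(T/e)^j/j!$, whose consecutive ratios are $(T/e)/(j+1)$.

Consequently (9) holds with $c_\epsilon=(z^2+2)/6$, and $N^\circ\rho^j/Z=(1+o(1))e^{-\beta_j}/f$ on $\mathsf I$. For $k=\infty$ we have $\log Z=\kappa e^{-\eta}$, which gives the stated expansion of $\log N^\circ$.

**Upper bound.** Let $b_j$ be the $p$-quantile of $\Sigma_j$. The vector $(S_1,\dots,S_j)/\Sigma_j$ is independent of $\Sigma_j$, so $\psi_j$ is again non-increasing. Lemma 4 follows with $U=0$ and with $b_j$ in place of $\lceil b_j\rceil$.

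Memorylessness gives $P(\Sigma_{K+1}\le b\mid\mathbf Y)=(1-e^{B-b})^+$. The proof of Theorem 1 therefore yields
$$N_{\rm av}\le\frac1{1-\epsilon-p}\sum_{j\le k}\frac{T^j}{j!}e^{-b_{j+1}},\qquad 0<p<1-\epsilon.$$
For $p=1-\epsilon-f$ we have $b_{j+1}=\beta_j+o(1)$ when $|j-\kappa|\le\frac12\kappa^{3/5}$. The other terms are bounded as in Section V. Hence $N_{\rm av}\le(1+o(1))N^\circ$.

**Lower bound.** Use the input of [4, Lemma 3.1]. It has $g$ packets at time zero and $J$ later arrivals, with density $Z^{-1}\rho^{g+J}w_{g+J}$. The joint density $Z^{-1}w_R\rho^Re^{-B}$ is invariant under reversal, so Lemma 3 holds with $\ell=1$.

In Lemma 5 take $1/e<\nu_1<\nu_2<\nu<1$. Given $J$, the later arrivals are independent uniform points. Their gaps are exchangeable, and the binomial Chernoff bound replaces Hoeffding's inequality. The rest of that proof and the proof of Lemma 6 carry over with the continuous form of (3). In (12) we have $E[K^\circ-B^\circ]=0$, because $B^\circ$ is the compensator of the departure count.

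For typical $\mathbf y$, the argument for (14) bounds the posterior law of $B$ on $|b-\beta_K|\le\kappa^{1/4}$ by $(1+o(1))f\,db$ plus a measure of total mass $o(f)$. Decode by least busy time, without labels, and count ties as errors. Then
$$q=\frac{\rho^K}Z\int_{[0,B]}e^b\,\pi(db|\mathbf y),$$
and (15) becomes $N^\circ q\le(1+o(1))e^{B-\beta_K}+o(f)$.

Take $M=\lfloor N^\circ e^{-\gamma-3\delta}\rfloor$. No rounding occurs in the computation of the mean, and the threshold is
$$\Theta=\beta_{R-m}-B^\circ+K^\circ+\log\xi+\gamma+2\delta,\qquad E\Theta=\beta_{R-m}+2\delta.$$
This gives (16) with $\ell=1$. The variance bound is unchanged, except that the diagonal now has probability zero. Discarding an $o(1)$ fraction of the messages and letting $\delta\to0$ completes the proof. ∎
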